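# Adjustable Regularization via Iterate Averaging: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted average of one unregularized optimization path can imitate $\ell_2$-regularization of any strength. Wu, Braverman and Yang (2020) proved this for least squares, under stochastic gradient descent (SGD) with varying learning rates and under Nesterov acceleration. We give short proofs of both theorems. For SGD, one telescoping identity controls both the mean and the fluctuations, and the deviation bound becomes smaller and uniform in time. The kernel and preconditioned versions follow by changing coordinates. For acceleration, a rescaling replaces the explicit solution of the dynamics. Their theorem for general strongly convex and smooth losses is false as printed, and we refute both of its inequalities in two dimensions. We prove it for separable losses, and we prove its Euclidean estimate for all such losses, separable or not, up to a factor below $7/3$.

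## 1. Introduction

Choosing a regularization parameter normally takes one training run per candidate value. Iterate averaging replaces these runs by different weightings of a single stored path. Neu & Rosasco (2018) showed that, for least squares and a constant learning rate, geometric weights recover ridge regression in expectation. In continuous time, ridge regression is a Laplace transform of gradient flow. Jolakoski (2026), who credits this observation to Tibshirani, derives it from the mean equation of a randomly reset flow.

The noiseless algebra is older. Solvers for shifted linear systems recover the iterates for $\Sigma+\lambda I$ from those for $\Sigma$ by matching coefficients in two-term and three-term recurrences (Jegerlehner, 1996, §§2.1–2.2).

The closest work is that of Wu, Braverman & Yang (2020), cited below as WBY. They allow learning rate schedules, preconditioning and acceleration, and they bound the random deviation of the average. Their SGD proof expands the iterates into matrix products and estimates nested sums of these products. Their proof for acceleration solves the recurrences through complex characteristic roots and compares the phases. This suggests a question:

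*Can the regularizing effect be read off the update rule, without solving for the iterates?*

We show that it can. Our theorems are numbered as in WBY.

1. We prove the SGD theorem and its kernel variant at full strength. The deviation bound improves on the original and holds at all times simultaneously.
2. We deduce the preconditioned theorem. One factor in the printed deviation bound is incorrect, and we replace it.
3. We prove the acceleration theorem at full strength, including the explicit constant in WBY's supplement.
4. The theorem for general losses cannot be proved as printed. We give counterexamples and prove a corrected statement.

The main observation is that *the weighted sum of regularized gradients along the unregularized path telescopes*. As a result, the running weighted sum itself performs a regularized gradient iteration, on every sample path. Summing the update rule is a familiar device for uniform averages (Polyak & Juditsky, 1992; Bach & Moulines, 2013), and our identity is a discounted form of it. For acceleration, we take the coefficient matching of shifted solvers and apply it to the noise as well as the mean.

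## 2. Preliminaries

Let $L$ be $\alpha$-strongly convex and $\beta$-smooth, with minimizer $w_*$, and put $b=-\nabla L(0)$. We compare a path $w_k$ for $L$ with a path $\hat w_k$ for $L+\lambda R$. Unless stated otherwise, $\lambda>0$ and $R(w)=\frac12\|w\|^2$. All paths start at zero, learning rates are deterministic, and norms are Euclidean or operator norms.

For least squares, $L(w)=\frac1{2n}\sum_i(w^\top x_i-y_i)^2$, we write
$$\nabla L(w)=\Sigma w-b,\qquad \alpha I\preceq\Sigma\preceq\beta I,\qquad H=\Sigma+\lambda I .$$

**Iterate averaging.** For weights $p_k$ summing to one, define
$$P_k=\sum_{i=0}^kp_i,\qquad q_k=1-P_k,\qquad S_k=\sum_{i=0}^kp_iw_i,\qquad \tilde w_k=S_k/P_k .$$
Empty sums vanish, so $q_{-1}=1$. A tilde denotes the same average for any other sequence.

**Stochastic gradient descent.** SGD updates
$$w_{k+1}=w_k-\eta_k(\nabla L(w_k)+\epsilon_k),$$
where $\epsilon_k$ has mean zero given the past. The regularized path has its own noise and learning rates $\gamma_k$. WBY's choices are
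$$\gamma_k=\frac{\eta_k}{1+\lambda\eta_k},\qquad q_k=\prod_{i=0}^k\frac{\gamma_i}{\eta_i}=\prod_{i=0}^k(1-\lambda\gamma_i).\tag{1}$$
They satisfy
$$p_k=\lambda\gamma_kq_{k-1}=\lambda\eta_kq_k.\tag{2}$$

**Preconditioned SGD (PSGD).** Each stochastic gradient is multiplied by $Q^{-1}$, for a fixed $Q\succ0$. In this case $\epsilon_k$ denotes the noise after multiplication.

**Nesterov's accelerated SGD (NSGD).** For $k\ge1$, the iterate $w_{k+1}$ is an SGD step of rate $\eta$ from the point $w_k+\tau(w_k-w_{k-1})$. The regularized path uses $\gamma$ and $\hat\tau$. Here
$$\tau=\frac{1-s}{1+s},\quad s=\sqrt{\eta\alpha},\qquad \hat\tau=\frac{1-\hat s}{1+\hat s},\quad \hat s=\sqrt{\gamma(\alpha+\lambda)} .$$
As in WBY's proof, $w_0=w_1=\hat w_0=\hat w_1=0$.

## 3. The adjustable regularization produced by averaging

We state the results here and prove them in Appendix B.

### 3.1 Averaging an SGD path

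**Theorem 1.** *Consider least squares with $0<\eta\le\eta_k<1/\beta$. Use the scheme (1), and put $\gamma=\eta/(1+\lambda\eta)$.*

1. *$P_k\,\mathbb E\tilde w_k=\mathbb E\hat w_k-(1-P_k)\,\mathbb Ew_k$.*
2. *The means $\mathbb Ew_k$ and $\mathbb E\hat w_k$ converge, and $\|\mathbb E\hat w_k-\mathbb E\tilde w_k\|=O((1-\lambda\gamma)^k)$.*
3. *If $\mathbb E\|\epsilon_k\|^2\le\sigma^2$ for all $k$, then with probability at least $1-\delta$,*
$$\sup_k\|P_k\tilde w_k-P_k\mathbb E\tilde w_k\|\le\frac{\sigma}{(\lambda+\alpha)(\lambda+\beta)}\sqrt{\frac{\lambda}{\delta\gamma(2-\lambda\gamma)}} .$$

WBY bound the deviation at a single large $k$. Their radius is ours divided by $\gamma(\lambda+\beta)<1$, so Theorem 1 contains their statement.

**Corollary 1.1 (kernel ridge regression).** *Let $K\succ0$ and $0\le\lambda<\hat\lambda$. Let $w_k$ be the gradient descent (GD) path for $\frac12\|y-Kw\|^2+\frac\lambda2w^\top Kw$ with rates $\eta_k>0$. Let $\hat w_k$ be the path for $\hat\lambda$ with matrix rates $\gamma_k=\eta_k(I+(\hat\lambda-\lambda)\eta_kK)^{-1}$. Put $P_k=I-\prod_{i\le k}(\gamma_i/\eta_i)$.*

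1. *$P_k\tilde w_k=\hat w_k-(I-P_k)w_k$.*
2. *If $0<\eta\le\eta_k<1/\|K^2+\lambda K\|$, both paths converge and*
$$\|\hat w_k-\tilde w_k\|=O\big((1+(\hat\lambda-\lambda)\eta\lambda_{\min}(K))^{-k}\big).$$

If $K$ is singular, both paths stay in its range, and the corollary applies there.

### 3.2 Averaging a PSGD path

**Theorem 2.** *Consider least squares with $\alpha Q\preceq\Sigma\preceq\beta Q$ and $R(w)=\frac12w^\top Qw$. Theorem 1 holds for the PSGD paths, with the radius in claim 3 multiplied by $\|Q^{1/2}\|\,\|Q^{-1/2}\|$.*

WBY's proof reaches this same factor and then bounds it by $\|Q\|$. That step is valid when $\lambda_{\min}(Q)\lambda_{\max}(Q)\ge1$, and we then recover their bound. It cannot hold in general. Replacing $(x_i,y_i,Q)$ by $(cx_i,cy_i,c^2Q)$ preserves the paths and $\alpha,\beta,\sigma$, but sends their radius to zero as $c\to0$.

### 3.3 Averaging an NSGD path

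**Theorem 3.** *Consider the NSGD paths for least squares, with $0<\eta<1/\beta$ and $\gamma=\eta/(1+\lambda\eta)$. Put*
$$C=\frac{1-\hat s}{1-s},\qquad P_k=1-\frac\gamma\eta\,C^{k-1}.$$
*Then $0<C<1$, and the following hold.*

1. *$P_k\,\mathbb E\tilde w_k=\mathbb E\hat w_k-(1-P_k)\,\mathbb Ew_k$.*
2. *The means $\mathbb Ew_k$ and $\mathbb E\hat w_k$ converge, and $\|\mathbb E\hat w_k-\mathbb E\tilde w_k\|=O(C^k)$.*
3. *Suppose $\mathbb E\|\epsilon_j\|^2\le\sigma^2$ for all $j$. For each $k$, with probability at least $1-\delta$,*
$$\|P_k\tilde w_k-P_k\mathbb E\tilde w_k\|\le c\,\sigma\sqrt{\frac{1-C}{\delta(1+C)}},\qquad c=\frac2{\alpha+\lambda}.$$
*Any $c>1/(\nu+\lambda)$, where $\nu=\lambda_{\min}(\Sigma)$, also works for all sufficiently large $k$.*

This scheme, which is WBY's, has $p_0<0$. That is harmless, because $w_0=w_1=0$ and $p_0+p_1>0$.

The radius in WBY's supplement corresponds to
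$$c^2=\frac{1-\gamma(\alpha+\lambda)}{(\nu-\alpha)(\alpha+\lambda)} .$$
This is infinite if $\nu=\alpha$. Otherwise it exceeds $(\nu+\lambda)^{-2}$, because $\gamma<1/(\nu+\lambda)$ makes the numerator larger than $(\nu-\alpha)/(\nu+\lambda)$. So claim 3 implies their bound.

### 3.4 Averaging a GD path of a strongly convex and smooth loss

Now let $L$ be general. Take constant rates with
$$0<\eta<1/\beta,\qquad 0<\gamma<\frac{\eta}{1+\eta(\beta-\alpha)},$$
and set $q_k=(\gamma/\eta)^{k+1}$. This is the scheme (1) for $\lambda=1/\gamma-1/\eta$, and the condition on $\gamma$ says that $\lambda>\beta-\alpha$. Put
$$\lambda_1=\lambda+(\beta-\alpha),\qquad\lambda_2=\lambda-(\beta-\alpha).$$
Let $w_k,u_k,v_k$ be the GD paths of rate $\eta$ for the gradients $\nabla L(w)$, $\alpha w-b$ and $\beta w-b$. Let $\hat w_{k,\lambda_j}$ be the GD path of rate $\gamma$ for $L+\lambda_jR$. We call $L$ *separable* if it is a sum of functions of single coordinates.

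**Theorem 4.**

1. *If $L$ is separable and $w_*>0$ entrywise, then entrywise*
$$\hat w_{k,\lambda_1}+q_k(\tilde v_k-v_k)\le\tilde w_k\le\hat w_{k,\lambda_2}+q_k(\tilde u_k-u_k).$$
2. *For every $L$, all these paths and their averages converge. With $m=\frac12(\hat w_{\infty,\lambda_2}+\hat w_{\infty,\lambda_1})$ and $d=\frac12(\hat w_{\infty,\lambda_2}-\hat w_{\infty,\lambda_1})$,*
$$\|\tilde w_k-m\|\le c\,\|d\|+O((\gamma/\eta)^k),\qquad c=1+\frac{4(\beta-\alpha)}{2\lambda+\alpha+\beta}<\frac73 .$$
*In the setting of claim 1, one may take $c=1$.*

WBY additionally assume $\eta>1/(2\beta-\alpha)$. They assert claim 1, and claim 2 with $c=1$, without separability. Their argument treats one coordinate of GD as GD on a fixed univariate function. That function actually changes as the other coordinates move.

## 4. Two dimensional counterexamples

Both examples satisfy every hypothesis of WBY's Theorem 4.

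### 4.1 The entrywise inequality

Take the quadratic loss with
$$\Sigma=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad b=(0,3).$$
Then $\alpha=1$, $\beta=3$ and $w_*=(1,2)$. Let $\eta=1/4$ and $\gamma=1/8$, and consider first coordinates only.

Those of $u_k$ and $v_k$ vanish. That of $\hat w_{2,\lambda_j}$ is $3\gamma^2=3/64$ for both $j$. Claim 1 would therefore force $\tilde w_2$ to have first coordinate $3/64$. But $w_0,w_1,w_2$ have first coordinates $0,0,3/16$, with weights in the ratio $4:2:1$. Their average is $3/112$.

### 4.2 The Euclidean inequality

We perturb a quadratic in a region that GD jumps over. Define the $C^2$ functions
$$\phi(y)=y_+-\arctan y_+,\qquad \psi(s)=\big(s(\tfrac38-s)\big)_+^3 .$$
They satisfy $0\le\phi',\phi''\le1$ and $|\psi'|,|\psi''|\le\frac12$. For $0\le\varepsilon\le\frac12$, let
$$L_\varepsilon(s,t)=\tfrac14(s-1)^2+\tfrac12(\varepsilon t-1)^2+\tfrac14\phi(\psi(s)-t).$$
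Its Hessian is
$$\operatorname{diag}(\tfrac12+\tfrac14\phi'\psi'',\ \varepsilon^2)+\tfrac14\phi''nn^\top,\qquad n=(\psi',-1),$$
which lies between $\varepsilon^2I$ and $I$. For $\varepsilon>0$, take $\alpha=\varepsilon^2$, $\beta=1$, $\eta=3/4$ and $\gamma=3/7$. Then $\lambda=1$, $\lambda_1=2-\varepsilon^2$ and $\lambda_2=\varepsilon^2$.

The last term of $L_\varepsilon$ has zero gradient wherever $t\ge\psi(s)$. This gives
$$w_*=(1,1/\varepsilon),\qquad z:=\hat w_{\infty,\lambda_2}=\Big(\frac1{1+2\varepsilon^2},\frac1{2\varepsilon}\Big).$$
GD moves from the origin into $\{s\ge\frac38,\ t\ge0\}$ and stays there. It therefore coincides with GD on the quadratic part, and Theorem 1 gives
$$\tilde w_\infty=\Big(\frac13,\frac{\varepsilon}{1+\varepsilon^2}\Big).$$

Let $(s_0,t_0)$ minimize $L_0+2R$. Stationarity gives $2t_0=\frac14\phi'(\psi(s_0)-t_0)\ge0$. If $t_0=0$, then $\phi'(\psi(s_0))=0$, and the other stationarity equation gives $s_0=1/5$. This contradicts $\psi(1/5)>0$. Hence $t_0>0$.

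The function $L_\varepsilon+\lambda_1R$ is $2$-strongly convex, and its gradient at $(s_0,t_0)$ tends to zero with $\varepsilon$. Its minimizer $x:=\hat w_{\infty,\lambda_1}$ thus tends to $(s_0,t_0)$. Consequently
$$\|\tilde w_\infty-m\|^2-\|d\|^2=\langle\tilde w_\infty-x,\ \tilde w_\infty-z\rangle=\frac{t_0+o(1)}{2\varepsilon}.$$
This is positive for small $\varepsilon$, so claim 2 fails with $c=1$.

## 5. Discussion

**What is simplified.** For SGD, the identity for the means already had a short proof, and most of the work lay in the deviation bound. Here both come from one equation, with no matrix products or nested sums. For NSGD, one rescaling serves both claims, and no characteristic roots or trigonometric formulas are needed. This also removes the singularity at $\alpha=\lambda_{\min}(\Sigma)$ from the earlier bound.

**Nonquadratic losses.** For GD on any strongly convex and smooth loss, telescoping gives
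$$\sum_ip_i\nabla L(w_i)+\lambda\tilde w_\infty=0 .$$
When $\nabla L$ is affine, this is the optimality condition for $L+\lambda R$. Theorem 4 bounds the error in the remaining cases. We do not determine the best universal constant in its second claim, which lies in $(1,7/3]$.

## 6. Conclusions

The least squares theorems on adjustable regularization follow from a telescoping sum and a rescaling. For general strongly convex and smooth losses, the entrywise comparison fails, but the same telescoping sum gives a Euclidean comparison in every dimension.

## A. Technical lemmas

**Lemma 1.** *Let $w_0=0$ and $w_{i+1}=w_i-\eta_ig_i$, for arbitrary vectors $g_i$. With the weights (1),*
$$\sum_{i<k}p_i(g_i+\lambda w_i)=-\lambda q_{k-1}w_k .$$

*Proof.* By (2), the $i$th summand equals $\lambda q_{i-1}w_i-\lambda q_iw_{i+1}$. ∎

The second lemma is an energy estimate of the usual kind for momentum methods. It is used only for NSGD.

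**Lemma 2.** *Let $0\prec A\prec I$ and $0\le\tau\le1$. If $e_0=e_1$ and $e_{k+1}=A(e_k+\tau(e_k-e_{k-1}))$, then $\|e_k\|\le\|e_0\|$ and $e_k\to0$.*

*Proof.* By diagonalizing, assume that $A=a\in(0,1)$ is a scalar. Put $f_k=e_k-e_{k-1}$. Then $e_{k+1}=a(e_k+\tau f_k)$ and $f_{k+1}=a\tau f_k-(1-a)e_k$, so
$$(1-a)e_{k+1}^2+af_{k+1}^2=a\big[(1-a)e_k^2+a\tau^2f_k^2\big].$$
Since $\tau\le1$ and $f_1=0$, we get $e_k^2\le a^{k-1}e_1^2$ for $k\ge1$. ∎

## B. Proofs of the theorems

For any weighting scheme, put
$$z_k=\mathbb E[S_k+q_kw_k]=\mathbb E[S_{k-1}+q_{k-1}w_k],\qquad D_k=S_k-\mathbb ES_k .$$
The two expressions for $z_k$ give the summation by parts formula, also used by WBY:
$$z_0=0,\qquad z_{k+1}-z_k=q_k\,\mathbb E[w_{k+1}-w_k].\tag{3}$$
In Theorems 1 and 3, claim 1 says that $z_k=\mathbb E\hat w_k$, and claim 3 is a bound on $D_k$. Claim 1 also rearranges to
$$\mathbb E\hat w_k-\mathbb E\tilde w_k=q_k(\mathbb Ew_k-\mathbb E\tilde w_k),\tag{4}$$
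which is $O(q_k)$ whenever $\mathbb Ew_k$ is bounded.

### B.1 Proof of Theorem 1

Let $M_k=\sum_{i\le k}p_i\epsilon_i$. Lemma 1 with $g_i=\Sigma w_i-b+\epsilon_i$ reads
$$HS_{k-1}-P_{k-1}b+M_{k-1}=-\lambda q_{k-1}w_k.\tag{5}$$

**Expectation.** The mean of (5) rearranges to $Hz_k-b=q_{k-1}(\Sigma\,\mathbb Ew_k-b)$. By (3) and (2),
$$z_{k+1}-z_k=-q_k\eta_k(\Sigma\,\mathbb Ew_k-b)=-\gamma_k(Hz_k-b).$$
This is the recursion for $\mathbb E\hat w_k$, which proves claim 1.

**Convergence.** We have $\gamma\le\gamma_k<1/(\beta+\lambda)$. The two mean recursions therefore contract toward their minimizers, by factors at most $1-\eta\alpha$ and $1-\gamma(\alpha+\lambda)$. Now (4) and $q_k\le(1-\lambda\gamma)^{k+1}$ prove claim 2.

**Deviation.** By (2), multiplying (5) by $-\gamma_k$ turns its right side into $p_kw_k=S_k-S_{k-1}$. Subtracting means gives
$$D_k=(I-\gamma_kH)D_{k-1}-\gamma_kM_{k-1}.$$
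Since $\|I-\gamma_kH\|\le1-\gamma_k(\alpha+\lambda)$, induction from $D_{-1}=0$ yields
$$\sup_k\|D_k\|\le\frac{\sup_k\|M_k\|}{\alpha+\lambda}.$$
The martingale $M_k$ has orthogonal increments, and $p_i\le\frac{\lambda}{\lambda+\beta}(1-\lambda\gamma)^i$ by (2). Hence
$$\mathbb E\|M_k\|^2\le\sigma^2\sum_ip_i^2\le\frac{\sigma^2\lambda}{(\lambda+\beta)^2\gamma(2-\lambda\gamma)} .$$
Claim 3 follows from the Kolmogorov–Doob inequality, $\mathbb P(\sup_k\|M_k\|>t)\le t^{-2}\sup_k\mathbb E\|M_k\|^2$. ∎

### B.2 Proof of Corollary 1.1

Work in an eigenbasis of $K$. A coordinate with eigenvalue $\kappa$ is a noiseless scalar instance of Theorem 1, with curvature $\kappa^2+\lambda\kappa$ and regularization parameter $(\hat\lambda-\lambda)\kappa$. The proof of claim 1 above used no bound on the learning rates. ∎

### B.3 Proof of Theorem 2

In the variable $Q^{1/2}w$, PSGD is SGD with Hessian $Q^{-1/2}\Sigma Q^{-1/2}$, the ordinary $\ell_2$-regularizer, and noise $Q^{1/2}\epsilon_k$. Apply Theorem 1 with $\|Q^{1/2}\|\sigma$ in place of $\sigma$, and multiply by $Q^{-1/2}$. ∎

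### B.4 Proof of Theorem 3

Put $r=\gamma/\eta=1-\lambda\gamma$ and $A=I-\eta\Sigma$. Then $I-\gamma H=rA$ and $1-\hat s^2=r(1-s^2)$. The second equation gives $s<\hat s<1$, so $0<C<1$. It also gives $r/(1+\hat s)=C/(1+s)$, and hence
$$r(1+\hat\tau)=C(1+\tau),\qquad r\hat\tau=C^2\tau .$$
The two recursions are therefore
$$\begin{aligned}
w_{k+1}&=A\big((1+\tau)w_k-\tau w_{k-1}\big)+\eta(b-\epsilon_k),\\
\mathbb E\hat w_{k+1}&=A\big(C(1+\tau)\mathbb E\hat w_k-C^2\tau\,\mathbb E\hat w_{k-1}\big)+\gamma b .
\end{aligned}$$
Let the matrices $G_n$ obey the homogeneous part of the first recursion, with $G_{-1}=0$ and $G_0=I$. Then $C^nG_n$ obeys the homogeneous part of the second. By linearity,
$$w_k=\eta\sum_{j=1}^{k-1}G_{k-1-j}(b-\epsilon_j),\qquad \mathbb E\hat w_{k+1}=B_kb,\qquad B_k:=\gamma\sum_{n=0}^{k-1}C^nG_n.\tag{6}$$

**Expectation.** By (6),
$$\mathbb E[\hat w_{k+1}-\hat w_k]=\gamma C^{k-1}G_{k-1}b=q_k\,\mathbb E[w_{k+1}-w_k].$$
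Comparison with (3) proves claim 1.

**Convergence.** Lemma 2 applies to $\mathbb Ew_k-\Sigma^{-1}b$ with $(A,\tau)$, and to $\mathbb E\hat w_k-H^{-1}b$ with $(rA,\hat\tau)$. With (4), this proves claim 2. The second application is valid for every vector $b$, so it also gives
$$B_k\to H^{-1},\qquad\|B_k\|\le\frac2{\alpha+\lambda}.$$

**Deviation.** For $j\ge1$ and $n\ge0$, we have $\eta p_{j+1+n}=(1-C)C^{j-1}\gamma C^n$. By (6), the coefficient of $-\epsilon_j$ in $S_k$ is thus $(1-C)C^{j-1}B_{k-j}$. Orthogonality of martingale increments gives
$$\mathbb E\|D_k\|^2\le\sigma^2\sum_{j=1}^{k-1}(1-C)^2C^{2j-2}\|B_{k-j}\|^2\le\frac{4\sigma^2}{(\alpha+\lambda)^2}\cdot\frac{1-C}{1+C}.$$
By dominated convergence, the middle expression tends to $\frac{\sigma^2}{(\nu+\lambda)^2}\cdot\frac{1-C}{1+C}$. Chebyshev's inequality proves both parts of claim 3. ∎

### B.5 Proof of Theorem 4

Put $\mu=(\alpha+\beta)/2$ and $\rho=(\beta-\alpha)/2$, and define $N$ by
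$$\nabla L(w)=\mu w-b+N(w),\qquad N(0)=0 .$$
We use one standard inequality (Nesterov, 2004, Theorem 2.1.12). For $g=\nabla L(w)-\nabla L(w')$,
$$(\alpha+\beta)\langle g,w-w'\rangle\ge\alpha\beta\|w-w'\|^2+\|g\|^2 .$$
After completing the square, this says that $N$ is $\rho$-Lipschitz.

**Convergence.** For $\lambda'\ge0$, a GD step of rate $t$ on $L+\lambda'R$ has Lipschitz constant at most $|1-t(\mu+\lambda')|+t\rho$. This is below one if $t(\beta+\lambda')<2$. Since $\eta\beta<1$ and $\gamma(\beta+\lambda_j)<2\gamma(\beta+\lambda)<2$, all the paths converge. Their averages then converge at rate $O(q_k)$, so for claim 2 it suffices to bound $\|\tilde w_\infty-m\|$.

**Separable losses.** Work in one coordinate. There $b>0$, and $L'(w)+b$ equals $w$ times a number in $[\alpha,\beta]$. Induction gives $0\le v_k\le w_k\le u_k$, and hence $\tilde v_k\le\tilde w_k\le\tilde u_k$.

Let $\hat u_k$ and $\hat v_k$ be the GD paths of rate $\gamma$ for the gradients $(\alpha+\lambda)w-b$ and $(\beta+\lambda)w-b$. Theorem 1 gives
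$$\tilde u_k=\hat u_k+q_k(\tilde u_k-u_k),\qquad \tilde v_k=\hat v_k+q_k(\tilde v_k-v_k).$$
Each step of $\hat w_{k,\lambda_j}$ has the form $w\mapsto\theta w+\gamma b$.

- For $j=2$, we have $\theta\ge1-\gamma(\alpha+\lambda)>0$. Induction gives $\hat w_{k,\lambda_2}\ge\hat u_k\ge0$.
- For $j=1$, we have $-\gamma(\beta+\lambda)\le\theta\le1-\gamma(\beta+\lambda)$. Since $\hat v_k\le b/(\beta+\lambda)$, induction gives $0\le\hat w_{k,\lambda_1}\le\hat v_k$.

Together these prove claim 1. Letting $k\to\infty$ gives $|\tilde w_\infty-m|\le d$ entrywise, so claim 2 holds with $c=1$.

**General losses.** Put $h=\lambda+\mu>3\rho$, $x=\hat w_{\infty,\lambda_1}$, $z=\hat w_{\infty,\lambda_2}$ and $\bar N=\sum_ip_iN(w_i)$. Lemma 1, as $k\to\infty$, and the two optimality conditions give
$$h\tilde w_\infty+\bar N=b,\qquad(h+2\rho)x+N(x)=b,\qquad(h-2\rho)z+N(z)=b.\tag{7}$$

From $\|w_{i+1}\|\le(1-\eta\alpha)\|w_i\|+\eta\|b\|$ we get $\|w_i\|\le\|u_i\|$. The $u_i$ are nonnegative multiples of $b$, and $\tilde u_\infty=b/(\alpha+\lambda)$ by Theorem 1. Therefore
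$$\|\bar N\|\le\frac{\rho\|b\|}{\alpha+\lambda}\le\rho\|z\|,$$
where the last step uses the third equation of (7) and $h-\rho=\alpha+\lambda$.

Subtracting the last two equations of (7) gives $4\rho x=2(h-2\rho)d+N(z)-N(x)$. Hence
$$2\rho\|x\|\le(h-\rho)\|d\|.$$
Averaging the same two equations and comparing with the first gives
$$h(\tilde w_\infty-m)=-2\rho d+\tfrac12\big(N(x)+N(z)\big)-\bar N .$$
Since $\|z\|\le\|x\|+2\|d\|$, we conclude that
$$h\|\tilde w_\infty-m\|\le2\rho\|x\|+5\rho\|d\|\le(h+4\rho)\|d\| .$$
This is claim 2, with $c=1+4\rho/h<7/3$. ∎
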